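\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ton}{T_{\rm on}}

\title{Driving fronts forward with inhibition in neural fields with synaptic depression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhibitory input is expected to hold back a wave of neural activity. Yet inhibition also rests depressed synapses, which transmit more strongly once it ends. Here, we ask whether inhibition alone can make a standing or retreating front gain ground in the neural field that Shaw and Kilpatrick used to model apparent motion (synaptic depression, Heaviside firing rate, exponential kernel). The answer is set by an explicit critical value $\tau_*$ of the synaptic recovery time $\tau>1$. If $\tau\le\tau_*$, no inhibitory input of any amplitude or pattern moves the front past its starting point. If $\tau>\tau_*$, one suitably placed flash of arbitrarily small amplitude does so, provided the front retreats slowly enough. The critical value lies strictly below the value $\tau_B$ beyond which advancing and retreating fronts can coexist. Between the two, no traveling wave advances, either freely or locked to a rigidly moving inhibitory input. Nevertheless, a slowly hopping inhibitory bar, flashed with a long enough period, pushes a slowly retreating front ahead of it forever. Above $\tau_B$, one flash permanently reverses a slowly retreating front. It does so at any given retreat speed if depression is strong enough at a fixed depletion timescale.
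\end{abstract}

\noindent\textbf{Keywords:} neural field, synaptic depression, retreating front, apparent motion, rebound

\section{Introduction}

Waves of cortical activity carry information about sensory stimuli and are in turn steered by them \citep{muller}. In visual cortex, a sequence of stationary flashes evokes propagating activity that is thought to underlie the perception of apparent motion \citep{chemla}. Neural fields make such interactions tractable. Their analysis has identified the speeds at which waves lock to moving inputs \citep{folias,ejr} and the shifts that brief inputs cause \citep{ke}.

\citet{shaw} extended this theory to excitatory networks with depressing synapses and to stimuli that hop between flashes. For an advancing front, their response function for inputs to the activity variable is positive ahead of the edge and zero behind it. To first order, then, inhibition can only delay a front, and a stimulus behind the edge does nothing. They conclude that an intermittent stimulus needs a larger amplitude than a persistent one to entrain a wave. They also found a \emph{retreating} front, along which exhausted tissue yields to the quiescent state, but did not study its response to input.

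Here, we ask whether a purely inhibitory stimulus can push this front forward. Without depression, the comparison principle forbids it. With depression, two effects compete. Silencing a patch behind the edge removes drive, so the edge falls back. The patch recovers while it is silent, so on release it drives the edge forward, over tissue that has also begun to recover. The question is whether any schedule of inhibition can win back more ground than it gives up.

We show that this is decided by one explicit integral, the rebound gain $G$. If $G\le1$, no inhibitory input makes a net gain, however strong it is and however many active regions it creates. If $G>1$, one weak flash makes a net gain for standing and slowly retreating fronts (Theorem~\ref{thm:threshold}). In two parameter regimes where a fast front also exists, one flash reverses the retreat for good (Theorem~\ref{thm:reversal}). The gain exceeds one before any advancing front exists. In that window, slow inhibitory apparent motion sustains an advance that no traveling wave can match under continuous inhibitory motion (Theorem~\ref{thm:entrain} and Proposition~\ref{prop:rigid}).

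The closest earlier results concern transitions between coexisting waves. Near a nonequilibrium Ising--Bloch bifurcation, weak perturbations switch a reaction--diffusion front between counterpropagating branches \citep{hm,hmrz}, and this bifurcation also occurs in neural fields \citep{bf}. Stroboscopic input can switch a delayed neural field between traveling bumps of opposite direction \citep{parks}. Theorem~\ref{thm:reversal} is a transition of this kind, but in Theorem~\ref{thm:entrain} there is no advancing branch to switch to. Rebound from inhibition is known to propagate waves in thalamic models, where it relies on intrinsic currents \citep{terman,modhara}. We know of no earlier criterion for front advance that is sharp over all inhibitory inputs. Our constructions use the interface method \citep{amari,coombes,faye}. The converse needs a different argument, since the number of interfaces is uncontrolled.

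\section{Neural field model with inhibitory input}

We study the model of \citet{shaw}, built on the depressing synapse of \citet{tsodyks} and the field of \citet{kb}, with input to the activity variable only:
\begin{equation}\label{model}
u_t=-u+w*p+I(x,t),\qquad \tau q_t=1-q-\beta p,\qquad p=qH(u-\theta).
\end{equation}
Here $x\in\mathbb R$, $u$ is the voltage, $q$ the synaptic efficacy, $p$ the synaptic output, and $w(x)=\frac12e^{-|x|}$. The input is bounded, measurable and \emph{inhibitory}: $I\le0$. Throughout,
\[
\beta>0,\qquad \tau>1,\qquad \gamma=\frac1{1+\beta},\qquad \frac\gamma2\le\theta<\gamma .
\]
Silent synapses recover to $1$ on the timescale $\tau$. Active synapses deplete to $\gamma$ on the timescale $\sigma=\gamma\tau$, so the range $\gamma\le q\le1$ is invariant. We write $J=w*p$ for the recurrent drive, and note that $|J_x|\le J$ and $J-J_{xx}=p$. The \emph{leading edge} is
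\[
a(t)=\sup\{x:u(x,t)\ge\theta\}.
\]

A solution is a bounded measurable triple $(u,q,p)$, with $u,q$ Lipschitz in $t$, that satisfies Eq.~\eqref{model} almost everywhere. Where $u=\theta$ we allow any $p\in[0,q]$. Solutions exist for all time. To see this, replace $H$ by Lipschitz functions $H_n$ that agree with it outside $[0,1/n]$ and solve by Picard iteration. The recurrent parts of the $u_n$ are uniformly Lipschitz in $(x,t)$. Along a subsequence, $u_n$ therefore converges locally uniformly, and $p_n,q_n$ converge weakly-$*$. The two differential equations are linear in $(u,q,p)$ and pass to the limit. At each point with $u>\theta$ we eventually have $p_n=q_n$, and at each point with $u<\theta$ we eventually have $p_n=0$, so the limit is a solution. Our results hold for \emph{every} solution, so uniqueness is not needed.

\section{Traveling Fronts and the Rebound Gain}

\subsection{Fronts}

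Define
\[
\zeta=\frac{2\theta}\gamma-1\in[0,1),\qquad c_r=\frac{\zeta}{1-\zeta},\qquad U_0(x)=\gamma\int_{-\infty}^0w(x-y)\,dy .
\]
Without input, Eq.~\eqref{model} has a solution with $p=\gamma H(-x-c_rt)$. This is the retreating front of \citet{shaw}, which stands still when $\zeta=0$. At $t=0$ it is
\begin{equation}\label{data}
u(x,0)=\int_0^\infty e^{-s}U_0(x-c_rs)\,ds,\qquad
q(x,0)=\begin{cases}\gamma,&x<0,\\ 1-(1-\gamma)e^{-x/(c_r\tau)},&x>0,\end{cases}
\end{equation}
with $q=1$ on $x>0$ if $c_r=0$. The voltage is strictly decreasing and equals $\gamma-(\gamma-\theta)e^x$ for $x\le0$. (For $x>0$ and $c_r>0$ it is not the single exponential given in that paper, so we use the integral.) \emph{All initial value problems below start from Eq.~\eqref{data}.}

The speeds $c_-\le c_+$ of advancing fronts are the positive roots of
\begin{equation}\label{F}
F(c)=c\Big(\frac1{2\theta}-1-c\Big)-\frac1\sigma\Big(1+c-\frac\gamma{2\theta}\Big)=-(c-c_-)(c-c_+).
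\end{equation}
At $\zeta=0$ the roots are $0$ and $-\alpha$, where
\[
\alpha=\frac1\sigma-\beta=\frac\beta\tau(\tau_B-\tau),\qquad \tau_B=1+\frac1\beta .
\]
So for $\tau>\tau_B$ and small $\zeta$, a fast front coexists with the retreating one, and $c_-=O(\zeta)$. For $\tau\le\tau_B$ there is no advancing wave of any shape, even under continuously moving inhibition.

\begin{proposition}\label{prop:rigid}
Let $\tau\le\tau_B$, $v>0$ and $I=I(x-vt)\le0$. Then Eq.~\eqref{model} has no solution depending only on $\xi=x-vt$ whose output $p$ is nontrivial and vanishes for large $\xi$.
\end{proposition}

\begin{proof}
Shift the support of $p$ to end at $\xi=0$, and let $M=\int e^\xi p\,d\xi$. For $\xi\ge0$ we have $J=\frac12Me^{-\xi}$ and, by boundedness, $q=1$. Since $u$ is continuous,
\[
\theta\le u(0)\le\int_0^\infty e^{-s}J(vs)\,ds=\frac M{2(1+v)} .
\]
Let $N=\int e^\xi(1-q)\,d\xi$. Integrating the $q$ equation against $e^\xi$ gives $(1+v\tau)N=\beta M$, while $p\le q$ gives $M\le1-N$. Hence
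\[
1\le\frac{2\theta}\gamma\le\frac{1+v\tau}{(1+v)(1+v\sigma)} .
\]
The right side is less than $1$, because $\tau\le\tau_B$ is equivalent to $\tau\le1+\sigma$.
\end{proof}

\subsection{Rebound Gain}

Suppose that a brief, weak suppression sets a standing front back. We will see that, to leading order, the fraction of this loss regained in time $L$ is at least
\begin{equation}\label{gain}
G(L)=\frac\beta\tau\int_0^LE(s)\,ds,\qquad E(s)=\exp\Big[-\int_0^s\big(\alpha+\beta e^{-r/\tau}\big)\,dr\Big].
\end{equation}
The \emph{rebound gain} is
\[
G=G(\infty)=\beta\int_0^\infty\exp\big[-(1+\beta)r+\beta\tau(r-1+e^{-r})\big]\,dr .
\]
On $[1,\tau_B)$ it increases continuously and strictly with $\tau$, from $1-e^{-\beta}$ to $\infty$. It is infinite for $\tau\ge\tau_B$. There is therefore a unique
\[
\tau_*=\tau_*(\beta)\in(1,\tau_B)\quad\text{at which}\quad G=1 .
\]
For example, $\beta=1$ gives $\tau_*\approx1.68$ and $\tau_B=2$.

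We use the hopping bar of \citet{shaw} with its sign reversed:
\begin{equation}\label{bar}
I(x,t)=-\ep\sum_{n\ge0}\one_{(x^*-\Delta_x,\,x^*)}(x-nvT)\,\one_{(0,\Ton)}(t-nT),\qquad 0<\Ton<T .
\end{equation}
A \emph{single flash} is the term $n=0$ alone.

\begin{theorem}\label{thm:threshold}
\textup{(i)} If $\tau\le\tau_*$, then $a(t)\le0$ for all $t\ge0$, for every $\theta\in[\gamma/2,\gamma)$ and every inhibitory input.

\textup{(ii)} If $\tau>\tau_*$, then for any $\ep\in(0,\gamma/2)$ and $\Delta_x,\Ton>0$ there are $x^*<0$ and $\zeta_0>0$ such that, whenever $0\le\zeta\le\zeta_0$, the single flash gives $a(t)>0$ at some time.
\end{theorem}

We prove part (i) in Section~\ref{sec:nogo} and part (ii) in Section~\ref{sec:flash}.

\section{Front Response to Arbitrary Inhibition}\label{sec:nogo}

\subsection{Reduction to a Scalar Inequality}

On any bounded time interval, the support of $p$ is bounded on the right. Indeed, if $\limsup_{x\to\infty}u\le0$ at some time, then $J\le1$ keeps distant points below threshold for a further time $\theta/2$, after which the same limit holds. We may therefore define
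\[
A'=-A+\frac1\gamma\int e^xp(x,t)\,dx\quad(t>0),\qquad A=1\quad(t\le0).
\]
Since $w(x)\le\frac12e^{-x}$ and $I\le0$,
\begin{equation}\label{ubound}
u(x,t)\le e^{-t}u(x,0)+\frac\gamma2\big(A(t)-e^{-t}\big)e^{-x}.
\end{equation}
We will use $\log A$ as an upper bound for the edge. Put $b=1-1/\tau>0$ and
\[
Y(t)=\frac1\tau\int_{-\infty}^te^{-(t-r)/\tau}\max_{[r,t]}A\;dr,\qquad
Z(t)=\frac1\tau\int_{-\infty}^te^{-(t-r)/\tau}A(r)\,dr,
\]
\[
R[A]=Y-\frac A\tau-bZ .
\]
Note that $R[A]\ge0$, because $Y\ge A$ and $Y\ge Z$.

\begin{lemma}\label{lem:reduce}
If $p$ vanishes on $\{e^x>A(t)\}$ for $t\le\bar t$, then $A'\le\beta R[A]$ almost everywhere on $[0,\bar t\,]$.
\end{lemma}

\begin{proof}
Let $D$ solve $\tau D_t=-D+p/\gamma$ with $D(x,0)=\one_{x<0}$. The depletion $(1-q)/(1-\gamma)$ solves the same equation with data at least as large. Thus $0\le D\le1$ and $q/\gamma\le1+\beta(1-D)$. The integral $N=\int e^xD\,dx$ satisfies $\tau N'=-N+A+A'$ and $N(0)=1$, so $N=A/\tau+bZ$. Using $p\le q$,
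\[
A'\le\beta\int_{e^x\le A}e^x(1-D)\,dx=\beta\Big(A-N+\int_{e^x>A}e^xD\,dx\Big).
\]
Let $z(x)$ be the time elapsed since $A$ was last at least $e^x$, with $z=\infty$ if this never happened. The point $x$ has been silent for that long, so $D\le e^{-z(x)/\tau}$. By Fubini's theorem, $\int_{e^x>A}e^xe^{-z(x)/\tau}dx=Y-A$.
\end{proof}

This inequality no longer involves the input or the active set. It lets $A$ fall freely, and it limits each rise in terms of the earlier falls.

\subsection{Excursions Below the Running Maximum}

Assume $\tau\le\tau_*$, so that $G\le1$ and $\alpha>0$. We weigh stored resources by the distance they can carry the edge through tissue that has rested for a time $z$:
\[
\phi(z)=\beta\int_0^\infty\exp\big[-\alpha s-\beta\tau e^{-z/\tau}(1-e^{-s/\tau})\big]\,ds .
\]
This function increases strictly from $\phi(0)=\tau G$ to $\phi(\infty)=\beta/\alpha$. It solves $\phi'=-\beta+(\alpha+\beta e^{-z/\tau})\phi$. Since $\alpha=1/\tau-\beta b$, this can be written
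\begin{equation}\label{g}
\frac\phi\tau-\phi'=\beta g,\qquad g=1+(b-e^{-z/\tau})\phi .
\end{equation}

\begin{lemma}\label{lem:phi}
If $G\le1$, then $g\ge0$, and $\phi(z_1+z_2)\phi(0)\le\phi(z_1)\phi(z_2)$ for all $z_1,z_2\ge0$.
\end{lemma}

\begin{proof}
Let $\nu=\beta\tau e^{-z/\tau}$ and $m=\tau\phi'/\phi=\alpha\tau+\nu-\beta\tau/\phi$. Then $m>0$, $m(\infty)=0$, $m(0)=1+\beta-\beta/G\le1$, and
\[
\tau m'=-\nu(1-m)-m(m-\alpha\tau).
\]
As $\alpha\tau<1$, we have $m'<0$ wherever $m=1$. Hence $m<1$ for $z>0$, which gives $g\ge0$. At a critical point $z>0$ of $m$ we find $\tau^2m''=\nu(1-m)>0$. Every critical point is thus a strict minimum, after which $m$ would increase forever. This contradicts $m(\infty)=0$. So $m$ decreases, $\log\phi$ is concave, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:excursion}
Let $G\le1$. If $A$ is Lipschitz, $A=1$ for $t\le0$, and $A'\le\beta R[A]$ almost everywhere on $[0,\bar t\,]$, then $A\le1$ on $[0,\bar t\,]$.
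\end{lemma}

\begin{proof}
Fix $\eta>0$. The function $R[A]$ is continuous in $t$ and depends continuously on $A$ in the uniform norm. We may therefore replace $A$ by a piecewise linear approximation, uniformly within $\eta$ and with distinct values at its finitely many nodes in $[0,\bar t\,]$, for which
\[
A'\le\beta R,\qquad R:=R[A]+\eta e^{-t/\tau}>0 .
\]
It suffices to prove $A\le1+\phi(\infty)\eta$ for this path.

For $t$ in a rising stretch, including its right endpoint, let $\ell(t)$ be the last earlier time at which $A\ge A(t)$, and let $z=t-\ell$. If there is no such time, call $t$ a \emph{record} and set $z=\infty$. Differentiating $Y$ and $Z$ gives
\begin{equation}\label{Rprime}
R'=-\frac{R+A'}\tau\quad\text{when falling},\qquad
R'=-\frac R\tau+(b-e^{-z/\tau})A'\quad\text{when rising}.
\end{equation}
We claim that at every rising time that is not a record,
\begin{equation}\label{claim}
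\Delta(t):=\phi(0)R(\ell)-\phi(z)R(t)\ge0 .
\end{equation}

We treat the rising stretches in order. At the bottom of a stretch, $z=0$ and $\Delta=0$. As $t$ increases, $\ell$ moves backward along a falling stretch with $\ell'=A'(t)/A'(\ell)<0$. By Eqs.~\eqref{g} and \eqref{Rprime},
\begin{align*}
\frac d{dt}\big[\phi(0)R(\ell)\big]&=\frac{|\ell'|}\tau\phi(0)R(\ell)-GA'(t),\\
\frac d{dt}\big[\phi(z)R(t)\big]&=|\ell'|\phi'R-g\,(\beta R-A')-A'\le\frac{|\ell'|}\tau\phi(z)R(t)-A'(t),
\end{align*}
where the inequality uses $g\ge0$ twice. Thus $\Delta'\ge|\ell'|\Delta/\tau+(1-G)A'$, which preserves $\Delta\ge0$.

This continues until $\ell$ reaches the top $r$ of its falling stretch. If $r$ is a record or $r=0$, the rest of the rise consists of records. Otherwise $\ell$ jumps to $\ell(r)$. Write $z_1=r-\ell(r)$ and $z_2=t-r$. Using Lemma~\ref{lem:phi}, then Eq.~\eqref{claim} just before the jump, and then Eq.~\eqref{claim} at the earlier time $r$,
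\[
\phi(z_1+z_2)R(t)\le\frac{\phi(z_1)}{\phi(0)}\,\phi(z_2)R(t)\le\phi(z_1)R(r)\le\phi(0)R(\ell(r)).
\]
So Eq.~\eqref{claim} survives each of the finitely many jumps, and the claim is proved.

Finally, consider $\Phi=A+\phi(\infty)R$, for which $\Phi(0)=1+\phi(\infty)\eta$. At records,
\[
\Phi'=\big(1+b\phi(\infty)\big)A'-\phi(\infty)R/\tau\le\big(\beta-\alpha\phi(\infty)\big)R=0 .
\]
If the path leaves its running maximum at time $r$ and regains it at time $t$, then Eq.~\eqref{claim} gives $R(t)\le R(r)$, so $\Phi(t)\le\Phi(r)$. Hence $A\le\Phi\le\Phi(0)$ at every record.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\textup{(i)}]
Wherever $u(x,0)\le\theta e^{-x}$, Eq.~\eqref{ubound} gives $u(x,t)\le\theta A(t)e^{-x}$. If $\zeta=0$, this holds for all $x$. Lemmas~\ref{lem:reduce} and \ref{lem:excursion} then give $A\le1$, so $u<\theta$ on $x>0$.

If $\zeta>0$, it still holds for $x\le0$, since there
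\[
\theta e^{-x}-u(x,0)=(e^{-x}-1)\big(\theta-(\gamma-\theta)e^x\big)\ge0 .
\]
Let $\bar t$ be the supremum of the times up to which $u<\theta$ on $x>0$. As $t\to0$, activity is confined to $x\le o(1)$, and $q\le\gamma+o(1)$ on $x<0$. So $J\le\gamma/2+o(1)<\theta$ on $x\ge0$, which shows that $\bar t>0$. If $\bar t$ were finite, the two lemmas would give $A\le1$ on $[0,\bar t\,]$, and Eq.~\eqref{ubound} would give
\[
\sup_{x\ge0}u(x,\bar t\,)\le\theta e^{-\bar t}+\frac\gamma2(1-e^{-\bar t})<\theta .
\]
Since $u_t$ is bounded, this contradicts the definition of $\bar t$.
\end{proof}

\section{Front Response to Flashes}\label{sec:flash}

\subsection{Interface Equations}

Write $u=U+h$, where $h_t=-h+I$ and $h(\cdot,0)=0$. Then $h\le0$ and $U_t=-U+J$. The function $U$ is $C^1$ in $x$, with $|U_x|\le U$. We call the edge \emph{simple} if $a(t)$ is the only zero of $U-\theta$, if $U_x<0$ there, and if $h=0$ on a neighborhood of $[a,\infty)$. The \emph{hole} is then the set $\{x<a:u\le\theta\}$. Define
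\[
\rho=\frac{q-\gamma}{1-\gamma},\qquad S=\int_{-\infty}^ae^{x-a}\rho\,dx,\qquad k=\frac1\gamma\int_{-\infty}^ae^{x-a}(q-p)\,dx .
\]
Here $\rho\in[0,1]$ is the recovered fraction of resources, $S$ is the reserve seen from the edge, and $k$ is the output lost in the hole. We have
\begin{equation}\label{rho}
\rho_t=-\frac\rho\sigma+\frac{q-p}{\gamma\tau},
\end{equation}
which reduces to $\tau\rho_t=1-\rho$ at silent points. The drive at the edge is $j:=J(a,t)=\frac\gamma2(1+\beta S-k)$. Differentiating $U(a,t)=\theta$ and $S$ gives, almost everywhere,
\begin{align}
a'&=\frac{j-\theta}{|U_x(a,t)|}=\chi\,(\beta S-k-\zeta),\qquad \chi=\frac\gamma{2|U_x(a,t)|},\label{aeq}\\
S'&=-\frac S\sigma+\frac k\tau+\big(\rho(a,t)-S\big)a' .\label{Seq}
\end{align}
The last term acts as a ratchet. An edge receding over exhausted tissue, where $\rho=0$, loses no resources, whereas an edge advancing over rested tissue gains them. This dependence on the direction of motion also underlies the piecewise smooth stability analysis of \citet{kb2}.

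\subsection{Weak Flashes}\label{sec:weak}

We treat two cases together: a single flash on a fixed bounded time interval, with $v=0$, and the train \eqref{bar} for all time, assuming $\alpha>0$. Fix $\ep\in(0,\gamma/2)$, $\Delta_x$, $\Ton$ and $T$.

Let $\mu$ solve $\mu'=-\mu+\one_{\{\text{flash on}\}}$, with $\mu(0)=0$ for a single flash and with $\mu$ periodic for the train. Then $h\ge-\ep\mu$. The maximum $\mu^*<1$ of $\mu$ is attained only at the times $t_n=nT+\Ton$, where both one-sided slopes are nonzero. Define $\lambda>0$ by
\begin{equation}\label{lambda}
U_0(-\lambda)-\ep\mu^*=\gamma/2 .
\end{equation}
At distance $\lambda$ behind a standing edge, the flashes just bring the voltage down to threshold. The bar reaches past this point by
\[
y(t)=x^*+vt+\lambda-a(t).
\]

Let $\delta$ be small and $0\le\zeta,v\le\kappa\delta^2$, where $\kappa\in(0,1]$. We take $x^*=-\lambda+\frac32\delta$ for a single flash and $x^*=-\lambda$ for the train. The symbols $O$ and $o$ refer to $\delta\to0$. They, and the positive constants $C$ and $\kappa_1$, are uniform in $\kappa,\zeta,v,n$ and the solution.

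\begin{lemma}\label{lem:kick}
For small $\delta$, the following hold for as long as $y\le2\delta$.

\textup{(a)} The edge is simple. The norm $\|U-U_0(\cdot-a)\|_{C^1}$, the total reserve $\bar S=\int_{-\infty}^a\rho\,dx$, and the variation of $a$ over any unit time are $O(\delta^2)$. The hole is empty unless $y>-\delta$ and $t$ lies in a window $[t_n^-,t_n^+]=[t_n-C\delta,t_n+C\delta]$. The loss $K_n=\int_{t_n^-}^{t_n^+}k\,dt$ is $O(\delta^2)$.

\textup{(b)} If $y(t_n)\ge\delta$, then $K_n\ge\kappa_1\delta^2$ and $S(t_n^+)\ge K_n/\tau-o(\delta^2)$.

\textup{(c)} Suppose in addition that no window meets $(t_n^+,t_n^++L)$, where $L$ is bounded independently of $\delta$. If $\kappa$ is small enough, then
\begin{equation}\label{net}
a(t_n^++L)-a(t_n^-)\ge\big(G(L)-1\big)K_n-C\kappa\delta^2-o(\delta^2).
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $W=U-U_0(\cdot-a)$. Initially $\|W\|_{C^1}=O(\zeta)$. We assume $\|W\|_{C^1}\le\delta^{3/2}$ and then improve this bound. The function $h$ is supported in $x-a\le-\lambda+y$, so the edge is simple and $\chi=1+o(1)$. At a point of the hole, Eq.~\eqref{lambda} gives
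\[
\big[U_0(x-a)-U_0(-\lambda)\big]+\ep\big[\mu^*-\mu(t)\big]\le o(\delta).
\]
The first bracket is at least $-C\delta$, which confines $t$ to a window. The second is nonnegative, which forces $-o(\delta)\le x-a+\lambda\le y$. So the hole has width at most $3\delta$ and is empty if $y\le-\delta$. In particular, $K_n=O(\delta^2)$.

By Eqs.~\eqref{rho} and \eqref{aeq} and the bound $S\le\bar S$,
\begin{equation}\label{Sbar}
\bar S'\le-\big(\alpha-o(1)\big)\bar S+Ck,\qquad \bar S(0)=0 .
\end{equation}
Hence $\bar S=O(\delta^2)$ in both cases, and Eq.~\eqref{aeq} bounds the variation of $a$. Finally,
\[
W_t=-W+w*(p-\gamma\one_{x<a})+a'\,U_0'(\cdot-a).
\]
The functions $w$ and $U_0'$ are bounded and Lipschitz, and $\|p-\gamma\one_{x<a}\|_{L^1}\le\bar S+Ck$. Therefore $\|W\|_{C^1}=O(\delta^2)$, and by continuity the assumed bound never fails.

(b) Take $x$ with $x-a(t_n)+\lambda\in[\delta/3,2\delta/3]$. It lies between $\delta/3$ and $2\delta$ to the left of $x^*+vt_n$. For a single flash, $h(x,\cdot)=-\ep\mu$. For the train, $y(0)=0$ and $y$ changes by $O(\delta^2)$ per period, so $n\ge1/(C\delta)$. Since $v\le\delta^2$, each of the last $\lceil\delta^{-1/2}\rceil$ bars covered $x$, and so $h=-\ep\mu+o(\delta)$ near $t_n$. In both cases,
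\[
u(x,t)-\theta\le-|U_0'(-\lambda)|\,\delta/3+C|t-t_n|+o(\delta).
\]
The hole thus contains a space--time rectangle with sides of order $\delta$, on which $q-p\ge\gamma$. This gives $K_n\ge\kappa_1\delta^2$. The window has length $O(\delta)$, and the edge moves by $O(\delta^2)$ during it, so the points of the hole stay behind the edge. Integrating Eq.~\eqref{rho} at these points gives the bound on $S(t_n^+)$.

(c) By Eq.~\eqref{aeq}, $a(t_n^+)-a(t_n^-)=-K_n+o(\delta^2)$. Put $s=t-t_n^+$. For $0<s<L$ we have $k=0$, and the edge advances for as long as $\beta S>\zeta$. During this time the point $a(t)$ has been silent since $t_n^+$, so $\rho(a,t)\ge1-e^{-s/\tau}$. Eq.~\eqref{Seq} yields
\[
S'\ge-\big(\alpha+\beta e^{-s/\tau}\big)S-\zeta-o(\delta^2),
\]
and hence
\[
S\ge\frac{K_n}\tau E(s)-C\kappa\delta^2-o(\delta^2).
\]
For small $\kappa$ the right side exceeds $\zeta/\beta$ on $[0,L]$, so the bound holds throughout. Integrating Eq.~\eqref{aeq} and using Eq.~\eqref{gain} gives Eq.~\eqref{net}.
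\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\textup{(ii)}]
Choose $L$ with $G(L)>1$. By Lemma~\ref{lem:kick}(a), $y=\frac32\delta+O(\delta^2)$ on $[0,\Ton+L+1]$, so all parts of the lemma apply. Before the window, $a'\ge-\chi\zeta$, so $a(t_0^-)\ge-C\kappa\delta^2$. Choosing first $\kappa$ and then $\delta$ small, Eq.~\eqref{net} gives $a(t_0^++L)>0$. Take $\zeta_0=\kappa\delta^2$.
\end{proof}

\subsection{Front Reversal}

When a fast front exists, the effect of one flash can be permanent.

\begin{theorem}\label{thm:reversal}
A single inhibitory flash gives $a'(t)\to c_+>0$ as $t\to\infty$ in each of the following cases.

\textup{(a)} $\tau>\tau_B$, the parameters $\ep\in(0,\gamma/2)$ and $\Delta_x,\Ton>0$ are arbitrary, $x^*$ is suitably chosen, and $\zeta$ is sufficiently small.

\textup{(b)} $\theta/\gamma\in(\frac12,1)$ and $\sigma=\gamma\tau$ are arbitrary and fixed, $\gamma$ is sufficiently small, $\ep=\gamma$, $\Ton=\tau$, and $\Delta_x,x^*$ are suitably chosen.
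\end{theorem}

Since $c_r$ depends only on $\theta/\gamma$, case (b) covers every positive retreat speed.

\begin{proof}
\emph{Free advance.} Let $c=j/\theta-1$. Since $|U_x|\le U$, a simple edge has $a'\ge c$ whenever $c>0$. Suppose that at some time $t'$ after the flash the edge is simple, the hole is empty, $U_x<0$ on $[a,\infty)$, and $c>0$. These properties persist while $c>0$. Behind the edge, $J-J_{xx}\ge\gamma$, so the maximum principle gives $J\ge\min(\gamma,j)>\theta$, and active points stay active. Ahead of it, $J_x=-J<0$.

Put $s=t-t'$. Ahead of the edge, $U+U_x$ decays like $e^{-s}$ and $1-q$ like $e^{-s/\tau}$. Eq.~\eqref{Seq} reads $j'=(q(a,t)/2-j)a'-(j-\gamma/2)/\sigma$. It follows that
\begin{equation}\label{riccati}
a'=\big(1+O(e^{-s})\big)c,\qquad c'=F(c)+O(e^{-s/\tau})\,c ,
\end{equation}
with uniform constants if $U+U_x\le\theta/2$ on $[a,\infty)$ at time $t'$. (An exact quadratic law of this type was found for integrate-and-fire waves by \citet{zhang}; see also \citet{nissel}.) If $c$ stays above a constant larger than $c_-$, then Eqs.~\eqref{F} and \eqref{riccati} give $c\to c_+$ and $a'\to c_+$.

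\medskip
\emph{Case} (a). Use the single flash of Section~\ref{sec:weak} and $t'=t_0^+$. By Lemma~\ref{lem:kick}(a), $U+U_x=O(\delta^2)$ on $[a,\infty)$ and $U_x<0$ on $[a,1]$. Also $U_x<0$ on $[1,\infty)$, which has never been active. By Lemma~\ref{lem:kick}(b), if $\kappa$ is small then
\[
\delta^2/C\le c(t')=\frac{\beta S-\zeta}{1+\zeta}<c_+ .
\]
We have $(\log c)'=F(c)/c+O(e^{-s/\tau})$. The first term is nonnegative between $c_-$ and $c_+$, and the absolute value of the second has integral at most a constant $C_1$. Since $c_-\le C\kappa\delta^2$, we can choose $\kappa$ so that $c_-<e^{-C_1}c(t')$. Then $c\ge e^{-C_1}c(t')$ for all later times.

\medskip
\emph{Case} (b). Constants now depend only on $\theta/\gamma$ and $\sigma$. Put $\theta_1=(\gamma+\theta)/2$ and $L=\log[\gamma/(\theta_1-\theta)]$. Choose $X_0>0$ and a small width $\omega$ with $U_0(-X_0)-\gamma\omega/2\ge\theta_1$. We flash the bar
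\[
\mathcal B=(x^*-\omega,x^*),\qquad x^*=-c_r(\tau+L)-X_0-1 .
\]
We follow the solution while the edge is simple, $a\ge x^*+X_0$, and the hole lies in $\mathcal B$. The estimates below show that these conditions never fail. They imply $J,U\ge\theta_1$ on $x\le x^*$, so all of $\mathcal B$ is active after time $\tau+L$.

\emph{Retreat.} Until $j$ first reaches $\theta$, the edge recedes, and $q=\gamma$ behind it outside $\mathcal B$. On $[x^*,a]$ we then have
\[
U=\gamma-P(t)e^x+d(t)e^{x^*-x},\qquad d\ge-\frac{\gamma\omega}2,\qquad j\ge\frac\gamma2\big(1-\omega e^{x^*-a}\big),
\]
where the $d$ term is the contribution of $p-\gamma$ on $\mathcal B$. At any zero of $U-\theta$ in this interval, $U_x=-(\gamma-\theta)-2de^{x^*-x}<0$. So the edge stays simple. Since $J_x<0$ ahead of it, $U_x<0$ on $[a,\infty)$.

While the flash is on, $u$ can cross $\theta$ in $\mathcal B$ only downward. So $p\le\gamma$, $d\le0$ and $j\le\gamma/2$ for $t\le\tau$. Eq.~\eqref{aeq} now gives
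\[
a'\ge-c_r-C\omega e^{x^*-a}\ \text{ during the retreat},\qquad
a'\le-c_r+C\omega e^{x^*-a}\ \text{ for }t\le\tau .
\]
While $a\ge-c_rt-1$, the error term has integral at most $C\omega/c_r$ over $[0,\tau+L]$. Fix $\omega$ small. For as much of $[0,\tau+L]$ as the retreat lasts, we obtain $a>-c_rt-1\ge x^*+X_0$ and $|a'|\le2c_r$. Also $a(\tau)\le-c_r\tau+1$.

At time $\tau$, resources are stored in two places. On $\mathcal B$ we had $u\le\gamma e^{-t}<\theta$ for $1\le t\le\tau$, so $q\ge\frac12$ there once $\tau\ge4$. A point at distance $X$ ahead of the edge has been silent for a time at least $X/(2c_r)$, counting the history in Eq.~\eqref{data}. There $q\ge1-e^{-\gamma X/(2c_r\sigma)}$. Hence there is a constant $X_1$ such that, for small $\gamma$, $a(\tau)\le x^*+X_1$ and
\begin{equation}\label{rested}
q\ge8\theta(1+1/\sigma)\quad\text{on }x\ge x^*+X_1 .
\end{equation}
Both lower bounds on $q$ persist at each point until it is reactivated.

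\emph{Release.} For $t>\tau$, at points of $\mathcal B$ with $u\le\theta$ we have $u_t\ge\theta_1-\theta$. While such points exist, $|u_x|\le U\le e^\omega(\theta+\gamma)$ on $\mathcal B$. The reactivation time is therefore a Lipschitz function on $\mathcal B$, with constant independent of $\gamma$. Its range is an interval with endpoints $r_1\le r_2\le\tau+L$, during which the active length of $\mathcal B$ grows at a rate at least $1/C$. Each point enters with $q\ge\frac12$. So, in the sense of measures,
\begin{equation}\label{jineq}
j'\ge\Big(\frac{q(a,t)}2-j\Big)a'-\frac j\sigma+\frac{e^{x^*-a}}C\,\one_{[r_1,r_2]}(t).
\end{equation}
For $t>r_2$, the output of $\mathcal B$ alone gives
\begin{equation}\label{jlate}
j\ge\frac1C\,e^{x^*-a}e^{-(t-\tau)/\sigma}.
\end{equation}
These constants do not depend on $\gamma$, whereas $\theta\to0$ with $\gamma$.

Let $x_2=x^*+X_1+1$, and consider times $t\le\tau+L+X_1+1$ at which $a\le x_2$. For small $\gamma$, the source in Eq.~\eqref{jineq} exceeds $2\theta/\sigma$ on $[r_1,r_2]$, and Eq.~\eqref{jlate} gives $j\ge2\theta$ after $r_2$. So the retreat ends by time $r_2$. It does not resume, because $a'=0$ and $j'>0$ when $j=\theta$ on $[r_1,r_2]$. During the advance, the maximum principle on $(x^*,a)$ keeps that interval active, and the edge stays simple as before.

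The edge reaches $x_2$ with $j\ge2\theta$. If it arrives by time $r_2$, this holds because Eqs.~\eqref{rested} and \eqref{jineq} give $j'\ge2\theta a'$ whenever $a\in[x_2-1,x_2]$ and $j\le2\theta$. Otherwise $j\ge2\theta$ and $a'\ge1$ from time $r_2$ on, and it arrives within the time considered.

Beyond $x_2$, at $j=2\theta$ we have $a'\ge1$, and Eqs.~\eqref{rested} and \eqref{jineq} give $j'>0$. Thus $c\ge1$ for all later times. For small $\gamma$ we have $F(1)>0$, so $c_-<1$, and the analysis of the free advance applies once the hole has closed.
\end{proof}

\section{Entrainment to Apparently Moving Inhibition}

For $\tau_*<\tau<\tau_B$ there is no advancing front, and the rebound from a weak flash dies out. Repeated flashes can nevertheless add up their gains. The process regulates itself without feedback to the stimulus: a front that lags comes closer to the bar, so the hole widens and the rebound grows.

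\begin{theorem}\label{thm:entrain}
Let $\tau_*<\tau<\tau_B$, and let $T$ be any period with $G(T)>1$. Fix $\ep\in(0,\gamma/2)$, $\Delta_x>0$ and $\Ton\in(0,T)$, and start the bar \eqref{bar} at
\[
x^*=\log\Big(1-\frac{2\ep}\gamma\cdot\frac{1-e^{-\Ton}}{1-e^{-T}}\Big).
\]
There is a constant $C$ such that, for all sufficiently small $v>0$ and $\zeta\ge0$,
\[
|a(t)-vt|\le C\sqrt{v+\zeta}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
We have $\mu^*=(1-e^{-\Ton})/(1-e^{-T})$. So $x^*=-\lambda$ by Eq.~\eqref{lambda}, and $y=vt-a(t)$. We will fix a small $\kappa$ and define $\delta$ by $\kappa\delta^2=v+\zeta$.

While $y\le2\delta$, Lemma~\ref{lem:kick} applies, and $y$ varies by $O(\delta^2)$ per period. If $y(t_n)\ge\delta$, we use Eq.~\eqref{net} with $L=t_{n+1}^--t_n^+=T-O(\delta)$ to get
\[
y(t_{n+1}^-)-y(t_n^-)\le vT-\big(G(T)-1\big)\kappa_1\delta^2+C\kappa\delta^2+o(\delta^2).
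\]
This is negative when first $\kappa$ and then $\delta$ are small. If $y(t_n)<\delta$, then $y(t_{n+1}^-)\le\delta+O(\delta^2)$. By induction, $y\le\delta+O(\delta^2)$. So $y$ never reaches $2\delta$, and the lemma holds for all time.

On any time interval where $y<-\delta$, the hole is empty. Then $\bar S$ decays exponentially by Eq.~\eqref{Sbar}, and $a'\le2\beta\bar S$. The edge gains only $O(\delta^2)$ on such an interval, so $y\ge-\delta-O(\delta^2)$. Hence $|y|\le2\delta$ for all $t\ge0$.
\end{proof}

For $\zeta>0$, the unforced front retreats forever, and Proposition~\ref{prop:rigid} excludes a traveling wave locked to any inhibitory profile translating at speed $v$. Yet the flashed bar, which stays behind the edge and never excites any point, moves the front forward at mean speed $v$. By Theorem~\ref{thm:threshold}(i), the lower limit $\tau_*$ cannot be improved by any other inhibitory stimulus.

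\section{Discussion}

We have determined the synaptic parameters for which inhibition can move some standing or retreating front past its starting point, in a neural field with a Heaviside firing rate and an exponential kernel. The threshold $\tau_*$ does not appear in the bifurcation diagram of traveling fronts, whose structure changes only at $\tau_B$. It comes from the transient after one brief suppression. Lemma~\ref{lem:excursion} explains why so simple an experiment is decisive: if a brief suppression cannot recover its own cost, neither can any sequence of longer or nested ones.

These results qualify the view that apparent motion is a weaker form of real motion. For excitatory stimuli, the first-order entrainment boundary of \citet{shaw} shrinks with the duty cycle. For the inhibitory bar, the front advances between flashes, and the condition $G(T)>1$ asks that they be far enough apart. If inhibitory input is read as a decrement on a uniform background, the model suggests that a flashing dark bar could push a boundary of activity ahead of itself.

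Several questions remain. Theorem~\ref{thm:threshold}(i) covers all retreating fronts and all amplitudes. The constructive results require either slow retreat or strong depression, and we have not computed their constants. We therefore do not know the fastest retreat that can be overcome at given $(\beta,\tau)$, or the greatest speed that inhibition can sustain. Proposition~\ref{prop:rigid} excludes traveling waves, but not oscillatory responses to a rigidly moving input. Finally, the sharp bound relies on the exponential kernel, and other kernels or smooth firing rates would need a new argument.

\end{document}
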